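\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\def\indep{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Inference under Covariate-Adaptive Randomization\\ with Many Treatments, Strata and Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops tests of linear hypotheses about average treatment effects in stratified experiments with many treatments. \cite{bcs19} obtain an asymptotically exact Wald test from the ``fully saturated'' regression when the numbers of treatments, strata and restrictions are fixed. We let all three grow with the sample size $n$. We first construct a cross-fitted version of their statistic, which uses the same $\chi^2$ critical value. The resulting test is asymptotically exact, uniformly over all linear hypotheses. Against every alternative, it has asymptotically the power of the Wald test in a normal model with known covariance matrix. The smallest treatment arm may grow arbitrarily slowly, so that $K$ arms of comparable size are allowed whenever $K=o(n)$. Each combination of stratum and treatment may contain as few as four units, and outcomes need only be uniformly square integrable. We then show that the growth condition cannot be removed: with arms of bounded size, no test has both properties. We also show that the statistic has to be modified. In a model with normal outcomes and $J$ strata, the original test is asymptotically exact if and only if $K^{3/2}J/n\to0$, and its rejection probability under the null hypothesis tends to one when this ratio diverges.
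\end{abstract}

\section{Introduction}

This paper concerns experiments that assign treatment by covariate-adaptive randomization and compare a large number of treatments. In such experiments, units are grouped into strata using baseline covariates, and the number of units receiving each treatment is controlled within strata. \cite{bcs19}, extending \cite{bcs18}, estimate the average treatment effects by regressing the outcome on a full set of stratum-by-treatment indicators. Their Theorems 3.1 and 3.3 establish asymptotic normality of this estimator and asymptotic exactness of a Wald test based on it. The number of treatments $K$, the number of strata $J$ and the number of restrictions $r$ are held fixed there. In a factorial experiment, however, $K$ may be large, and a hypothesis such as the absence of interactions imposes nearly $K$ restrictions. We therefore allow $K$, $J$ and $r$ to depend on the sample size $n$.

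We first propose a test for this setting. The difficulty is the estimated weighting matrix. With $m$ units per arm, its estimation error can shift the Wald statistic by an amount of order $r/m$, even if every variance is estimated without bias, whereas the null distribution has a spread of order $\sqrt r$. We estimate the weighting matrix on half of each stratum-by-treatment cell, compute a recentered quadratic form on the other half, and average over the splits. Our main result, Theorem \ref{thm:main}, shows that the rejection probability of this test is approximated by that of a noncentral $\chi^2$ variable, uniformly over all hypotheses and alternatives. The noncentrality parameter is the one defined by the true covariance matrix. Estimating the weights thus has no asymptotic cost in either size or power. We require $m\to\infty$, but no relation between $m$ and $K$ or $r$. The number of strata is limited only by the requirement of four units per cell. Our assumptions hold whenever those of Theorem 3.3 in \cite{bcs19} do, and the two statistics are then asymptotically equivalent under the null hypothesis.

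We next examine the limits of this result in a model with normal outcomes. Theorem \ref{thm:sat} shows that the original test is asymptotically exact there if and only if $K^{3/2}J/n\to0$. Even with one stratum and a correction for degrees of freedom, it needs $K=o(n^{2/3})$. Theorem \ref{thm:impossible} shows that no test satisfies the conclusion of Theorem \ref{thm:main} if the arms have a fixed size. In this sense, the range $K=o(n)$ is the largest possible.

Several lines of work are related. \cite{ye22} and \cite{zhai26} treat further randomization schemes and models with a fixed number of arms. \cite{xin24} allow the number of strata to diverge and adjust the variance estimator for degrees of freedom, as we do, and \cite{jiang23} allow many regressors. The parameter of interest has fixed dimension in these papers. \cite{shi22} allow many treatments under complete randomization of a finite population. The closest result on many restrictions that we know is due to \cite{as23}, who build on \cite{kss20}; see also \cite{ap04}. They obtain heteroskedasticity-robust critical values for the $F$-statistic under bounded fourth moments, and they permit groups of bounded size. Their statistic retains the weights that are appropriate under homoskedasticity. Their analysis is also conditional on the regressors, so it does not account for the sampling error in the stratum shares. For known covariance matrices, \cite{fk20} approximate the distribution of squared norms in dimension $o(n)$. A normal approximation over all convex sets is not available in our range. By \citet[Theorem 1.5]{zhilova26}, its worst-case error for $K$ independent means of $m$ observations has order $\min\{1,\sqrt{K/m}\}$, which corresponds to $K=o(\sqrt n)$.

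Our construction borrows three ideas: removing squared errors from a quadratic statistic \citep{cq10,kss20}, leaving observations out of the weights applied to them \citep{pa13}, and averaging over sample splits \citep{dml18}. The main technical step is Lemma \ref{lem:weights}. It controls the inverse of the estimated covariance matrix for arbitrary restrictions, although that matrix need not be consistent in operator norm.

Section \ref{sec:setup} states the assumptions, and Section \ref{sec:main} presents the test and the main result. Section \ref{sec:normal} contains the two negative results, and Section \ref{sec:practice} discusses practice. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

The treatments are $\mathcal A=\{1,\dots,K\}$, and $\mathcal A_0=\mathcal A\cup\{0\}$ includes the control. Unit $i$ has potential outcomes $Y_i(a)$, $a\in\mathcal A_0$, and belongs to a stratum $S_i$ in a set $\mathcal S$ with $J$ elements. The sample
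\[
W^{(n)}=\{(Y_i(0),\dots,Y_i(K),S_i):1\le i\le n\}
\]
is i.i.d.\ with distribution $Q$. We observe the strata $S^{(n)}$, the assignments $A^{(n)}$ and the outcomes $Y_i=Y_i(A_i)$. The objects $Q$, $K$, $J$ and the assignment mechanism may all change with $n$. The constant $B\ge1$ below does not.

Let $p(s)=P\{S_i=s\}>0$ and $\mu_a=E[Y_i(a)]$, and define
\[
h_a(s)=E[Y_i(a)|S_i=s]-\mu_a,\qquad \tilde Y_i(a)=Y_i(a)-E[Y_i(a)|S_i],\qquad \sigma_a^2(s)=\var[Y_i(a)|S_i=s].
\]
Dropping the index $a$ gives the column vector indexed by $\mathcal A_0$, as in $\mu$ and $h(s)$.

\begin{assumption}\label{ass:Q}
The distributions $Q$ satisfy $\min_aE[\sigma_a^2(S_i)]\ge1/B$ and
\[
\lim_{t\to\infty}\sup_n\max_{a,s}\Big(E[\tilde Y_i(a)^2I\{|\tilde Y_i(a)|>t\}\,|\,S_i=s]+E[h_a(S_i)^2I\{|h_a(S_i)|>t\}]\Big)=0 .
\]
\end{assumption}

The \emph{cell} $(a,s)$ consists of the $n_a(s)$ units with $A_i=a$ and $S_i=s$. Let $n(s)=\sum_an_a(s)$, $n_a=\sum_sn_a(s)$ and $\hat p(s)=n(s)/n$. Sums of sample quantities over $s$ run over the strata with $n(s)>0$. Define
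\[
D_{n,a}=\sum_s\hat p(s)\,\sigma_a^2(s)\frac{n(s)}{n_a(s)} .
\]

\begin{assumption}\label{ass:A}
There are nonrandom numbers $\pi_a>0$ with $\sum_{a\in\mathcal A_0}\pi_a=1$ and $d_a>0$, possibly depending on $n$, for which the following hold.
\begin{enumerate}
\item[(a)] $W^{(n)}\indep A^{(n)}\,|\,S^{(n)}$.
\item[(b)] With probability tending to one, for all $a\in\mathcal A_0$ and all $s$ with $n(s)>0$,
\[
n_a(s)\ge4\qquad\text{and}\qquad \pi_a/B\le n_a(s)/n(s)\le B\pi_a .
\]
\item[(c)] $\max_aP\{|D_{n,a}/d_a-1|>\epsilon\}\to0$ for every $\epsilon>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:m}
With $\underline\pi=\min_a\pi_a$, we have $m=n\underline\pi\to\infty$.
\end{assumption}

Statistics that are undefined because a cell is too small may be given arbitrary values. Assumption \ref{ass:A}.(c) concerns one arm at a time and does not require the proportions in individual cells to converge. If $\underline\pi$ has order $1/K$, then Assumption \ref{ass:m} says that $K=o(n)$.

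For fixed $Q$, $K$ and $J$, all three assumptions follow from Assumptions 2.1 and 2.2 in \cite{bcs19}. If $\pi_a(s)$ are their target proportions, one takes $\pi_a=1/(K+1)$ and
\begin{equation}\label{eq:d}
d_a=\sum_{s\in\mathcal S}p(s)\sigma_a^2(s)/\pi_a(s).
\end{equation}

In the next two examples, $K$ and $J$ may grow. We maintain Assumptions \ref{ass:Q}, \ref{ass:A}.(a) and \ref{ass:m}, and the target proportions satisfy $1/B\le\pi_a(s)/\pi_a\le B$. Lemma \ref{lem:examples} verifies the rest of Assumption \ref{ass:A}.

\begin{example}\label{ex:srs}{\it (Simple Random Sampling)}
Given $S^{(n)}$, the assignments are independent and $A_i=a$ with probability $\pi_a(S_i)$. We require $np(s)\underline\pi\ge24B^2\log n$ for all $s$.
\end{example}

\begin{example}\label{ex:sbr}{\it (Stratified Block Randomization)}
Given $S^{(n)}$, the vectors $(n_a(s):a\in\mathcal A_0)$ are independent across strata, and the distribution in stratum $s$ depends on $S^{(n)}$ only through $n(s)$. Moreover,
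\[
|n_a(s)-n(s)\pi_a(s)|\le B\pi_a/\underline\pi .
\]
This allows each target count to be rounded up or down. If $\pi_0\ge1/B$, it also allows rounding down and giving the remaining units to the control. We require $np(s)\ge24B^2\max\{1/\underline\pi,\log n\}$ for all $s$. Treatment cells may therefore have bounded size once $K\ge\log n$.
\end{example}

The parameter of interest is $\theta(Q)=(\mu_a-\mu_0:a\in\mathcal A)$. At level $\alpha\in(0,1)$, we test
\begin{equation}\label{eq:null}
H_0:\Psi\theta(Q)=c\quad\text{versus}\quad H_1:\Psi\theta(Q)\ne c,
\end{equation}
where $\Psi$ is a nonrandom $r\times K$ matrix of rank $r\ge1$. Both $\Psi$ and $c$ may depend on $n$. Let $R$ be the $r\times(K+1)$ matrix such that $\Psi\theta(Q)=R\mu$ for all $\mu$, and put
\[
\mathbb V_n=E[h(S_i)h(S_i)']+\diag(d_a:a\in\mathcal A_0),\qquad
\lambda_n=n(R\mu-c)'(R\mathbb V_nR')^{-1}(R\mu-c).
\]
Under \eqref{eq:d}, $R\mathbb V_nR'$ is the matrix $\Psi\mathbb V_{\rm sat}\Psi'$ of \cite{bcs19}.

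\section{Cross-Fitting the ``Fully Saturated'' Linear Regression}\label{sec:main}

Let $\bar Y_a(s)$ be the mean outcome in cell $(a,s)$ and $\hat\mu=\sum_s\hat p(s)\bar Y(s)$. The ``fully saturated'' regression estimates $\theta(Q)$ by $\hat\theta_n=(\hat\mu_a-\hat\mu_0:a\in\mathcal A)$.

A \emph{split} $\mathcal I$ divides every cell into a first half with $n_a^{(1)}(s)=\lfloor n_a(s)/2\rfloor$ units and a second half with the other $n_a^{(2)}(s)$ units. For $j=1,2$, let $\bar Y_a^{(j)}(s)$ and $\hat\sigma_a^{(j)}(s)^2$ be the sample mean and the unbiased sample variance in half $j$. Define
\[
\hat\mu^{(j)}=\sum_s\hat p(s)\bar Y^{(j)}(s),\qquad
\hat{\mathbb V}_H^{(j)}=\sum_s\hat p(s)\big(\bar Y^{(j)}(s)-\hat\mu^{(j)}\big)\big(\bar Y^{(j)}(s)-\hat\mu^{(j)}\big)' .
\]
Fix any constant $\varsigma>0$, let $\hat m=\min_an_a$, and set
\begin{align}
\hat{\mathbb V}^{(1)}&=\hat{\mathbb V}_H^{(1)}+\diag\left(\max\left\{\sum_s\hat p(s)\Big(\frac{n(s)}{n_a(s)}-\frac1{n_a^{(1)}(s)}\Big)\hat\sigma_a^{(1)}(s)^2,\ \frac{\varsigma\,n}{n_a\hat m^{1/5}}\right\}:a\in\mathcal A_0\right),\label{eq:V1}\\
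\hat{\mathbb V}^{(2)}&=\hat{\mathbb V}_H^{(2)}+\diag\left(\sum_s\hat p(s)\frac{n(s)-1}{n_a^{(2)}(s)}\hat\sigma_a^{(2)}(s)^2:a\in\mathcal A_0\right).\label{eq:V2}
\end{align}
These matrices have different targets. The first estimates the covariance matrix of the full-sample quantity $\sqrt n\hat\mu$, and the second that of $\sqrt n\hat\mu^{(2)}$. For each split, let
\begin{equation}\label{eq:TI}
T_n(\mathcal I)=r+n(R\hat\mu^{(2)}-c)'(R\hat{\mathbb V}^{(1)}R')^{-1}(R\hat\mu^{(2)}-c)-\tr\big[(R\hat{\mathbb V}^{(1)}R')^{-1}R\hat{\mathbb V}^{(2)}R'\big].
\end{equation}
The statistic $T_n^{\rm cf}$ is the average of $T_n(\mathcal I)$ over all splits. Alternatively, one may average over $L_n$ splits drawn independently and uniformly, for any $L_n\to\infty$. Our results cover both versions. The test is
\[
\phi_n^{\rm cf}=I\{T_n^{\rm cf}>\chi^2_{r,1-\alpha}\},
\]
where $\chi^2_{r,1-\alpha}$ is the usual critical value. We write $\chi_r^2(\lambda)$ for a noncentral $\chi^2$ variable with $r$ degrees of freedom and noncentrality parameter $\lambda$.

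\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:Q}--\ref{ass:m} hold.
\begin{enumerate}
\item[(a)] With the supremum taken over all $1\le r\le K$, all $\Psi$ of rank $r$ and all $c\in\mathbf R^r$,
\begin{equation}\label{eq:main}
\sup_{r,\Psi,c}\Big|E[\phi_n^{\rm cf}]-P\{\chi_r^2(\lambda_n)>\chi^2_{r,1-\alpha}\}\Big|\to0 .
\end{equation}
In particular, $E[\phi_n^{\rm cf}]\to\alpha$ along every sequence of true null hypotheses.
\item[(b)] If $\lambda_n=O(\sqrt r)$, then $\sup_t|P\{T_n^{\rm cf}\le t\}-P\{\chi_r^2(\lambda_n)\le t\}|\to0$.
\item[(c)] If $r$ is fixed, then $(R\mathbb V_nR')^{-1/2}\sqrt n\,\Psi(\hat\theta_n-\theta(Q))\stackrel d\to N(0,\mathbb I_r)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Splitting makes the weights conditionally independent of the outcomes to which they are applied. The trace in \eqref{eq:TI} cancels the squared errors in the quadratic form, which is why fourth moments are not needed. Averaging over splits recovers the precision of the full sample. The lower bound in \eqref{eq:V1} keeps the weighting matrix invertible. When $m$ grows slowly and outcomes are discrete, many arms may have estimated variance zero.
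\end{remark}

\begin{remark}
The probability in \eqref{eq:main} is the power that the Wald test would have if $\sqrt n(\hat\mu-\mu)$ were exactly $N(0,\mathbb V_n)$ with $\mathbb V_n$ known. In that model, the Wald test maximizes the minimum power over the alternatives with a given value of $\lambda_n$; see \citet[Ch.\ 8]{lr05}.
\end{remark}

\begin{remark}\label{rem:extra}
The proof yields two further facts. First, if $r\to\infty$, then exactness holds without Assumption \ref{ass:A}.(c). Second, under the assumptions of Theorem 3.3 in \cite{bcs19} and the null hypothesis, $T_n^{\rm cf}$ differs from their statistic $T_n^{\rm sat}$ by $o_P(1)$.
\end{remark}

\section{The Case of Normal Outcomes}\label{sec:normal}

Both results in this section use the following special case. There are $K=2r\to\infty$ treatments, and the null hypothesis states that $\theta_{2j}(Q)-\theta_{2j-1}(Q)=0$ for $1\le j\le r$. The strata are equally likely. In stratum $s$, each treatment receives $k(s)=\lfloor n(s)/(2K)\rfloor$ randomly chosen units, and the control receives the rest. Thus $\pi_0=1/2$ and $\pi_a=1/(2K)$ for $a\in\mathcal A$.

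Let $\phi_n^{\rm sat}$ be the test in Theorem 3.3 of \cite{bcs19}. It rejects when
\[
T_n^{\rm sat}=n(R\hat\mu-c)'(R\hat{\mathbb V}R')^{-1}(R\hat\mu-c)
\]
exceeds $\chi^2_{r,1-\alpha}$. In our notation,
\[
\hat{\mathbb V}=\sum_s\hat p(s)(\bar Y(s)-\hat\mu)(\bar Y(s)-\hat\mu)'+\diag\Big(\sum_s\hat p(s)\frac{n(s)}{n_a(s)}\check\sigma_a^2(s):a\in\mathcal A_0\Big),
\]
where $\check\sigma_a^2(s)$ is the sample variance in the cell with divisor $n_a(s)$.

\begin{theorem}\label{thm:sat}
Suppose the potential outcomes are $N(0,1)$ and independent of the strata, $K=o(n)$, and $n/J\ge24\max\{2K,\log n\}$. Then Assumptions \ref{ass:Q}--\ref{ass:m} hold, and
\begin{enumerate}
\item[(a)] $E[\phi_n^{\rm sat}]\to\alpha$ if and only if $K^{3/2}J/n\to0$;
\item[(b)] $E[\phi_n^{\rm sat}]\to1$ if $K^{3/2}J/n\to\infty$.
\end{enumerate}
For $J=1$, both statements remain true if the divisor in $\check\sigma_a^2(s)$ is changed to $n_a(s)-1$.
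\end{theorem}

The next theorem shows that no choice of test allows Assumption \ref{ass:m} to be dropped.

\begin{theorem}\label{thm:impossible}
Suppose $J=1$ and $n=2Kk$ for a fixed integer $k\ge4$. Let $\mathbf Q_n$ consist of the distributions under which each potential outcome is normal with variance $1$ or $2$. Then Assumptions \ref{ass:Q} and \ref{ass:A} hold along every sequence in $\mathbf Q_n$, with $d_a=D_{n,a}$. Nevertheless, every sequence of tests $\phi_n$ satisfies
\[
\liminf_{n\to\infty}\sup_{Q\in\mathbf Q_n}\Big|E[\phi_n]-P\{\chi_r^2(\lambda_n)>\chi^2_{r,1-\alpha}\}\Big|>0 .
\]
\end{theorem}

\section{Implications for Empirical Practice}\label{sec:practice}

Theorem \ref{thm:sat} suggests comparing the typical cell size with $\sqrt r$. Unless the cells are much larger than $\sqrt r$, the usual Wald test may over-reject, and our results favor $\phi_n^{\rm cf}$. Computing it requires no knowledge of the assignment mechanism or of the target proportions. Since $T_n^{\rm cf}$ is a strictly convex quadratic function of $c$, inverting the test gives an ellipsoid, possibly empty, that covers $\Psi\theta(Q)$ with probability tending to $1-\alpha$. This includes $\Psi=\mathbb I_K$.

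Our results are asymptotic and do not determine the choice of $\varsigma$, which is measured in squared units of the outcome. We also do not know whether \eqref{eq:main} can be attained with only two or three units per cell.

\appendix
\numberwithin{equation}{section}

\section{Additional Notation}

The letter $C$ denotes constants that depend only on $B$, $\varsigma$ and the uniform integrability bound in Assumption \ref{ass:Q}. In particular, $\sigma_a^2(s)\le C$ and $E[h_a(S_i)^2]\le C$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between symmetric matrices refer to the positive semidefinite order. Note that $(K+1)/n\le1/m$. Throughout, $n$ is large enough.

We call $(S^{(n)},A^{(n)})$ the \emph{design}. By Assumption \ref{ass:A}.(a), given the design, the errors $\varepsilon_i=\tilde Y_i(A_i)$ are independent, centered and identically distributed within cells, with variances $\sigma_i^2=\sigma^2_{A_i}(S_i)$. The symbols $E_*$ and $P_*$ refer to the distribution given the design, for a fixed split.

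Let $\Pi=\diag(\sqrt{\pi_a}:a\in\mathcal A_0)$ and $g_i=\Pi h(S_i)$, and define
\[
H=\frac1{\sqrt n}\sum_ig_i,\qquad\Gamma=E[g_ig_i'],\qquad\Gamma_n=\frac1n\sum_ig_ig_i'-\frac1nHH' .
\]
For $i$ in cell $(a,s)$, let $w_i=w_a(s)=\sqrt{n\pi_a}\,\hat p(s)/n_a(s)$. Put
\[
X_a=\sum_{i:A_i=a}w_i\varepsilon_i,\qquad\Lambda_a=\sum_{i:A_i=a}w_i^2\sigma_i^2=\pi_aD_{n,a},\qquad\bar\Lambda_a=\pi_ad_a,
\]
so that $\sqrt n\,\Pi(\hat\mu-\mu)=H+X$. Let $\Lambda$ and $\bar\Lambda$ be the corresponding diagonal matrices, $\Omega=\Lambda+\Gamma_n$, and $\bar\Omega=\bar\Lambda+\Gamma=\Pi\mathbb V_n\Pi$.

A design is \emph{regular} if it satisfies the inequalities in Assumption \ref{ass:A}.(b), $\min_a\sum_s\hat p(s)\sigma_a^2(s)\ge1/(2B)$, and $\tr\Gamma_n\le\tr\Gamma+1$. For regular designs,
\begin{equation}\label{eq:reg}
\max_iw_i^2\le\frac Cm,\qquad\sum_{i:A_i=a}w_i^2\le C,\qquad\tr\Gamma_n\le C,\qquad C^{-1}\mathbb I\le\Lambda\le\Omega\le C\mathbb I .
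\end{equation}

Let the columns of $U$ form an orthonormal basis of the row space of $R\Pi^{-1}$, and let $\Xi=UU'$, a projection of rank $r$. For positive definite $\Sigma$, define $\mathcal M(\Sigma)=U(U'\Sigma U)^{-1}U'$. This map reverses the semidefinite order, $\mathcal M(t\Sigma)=\mathcal M(\Sigma)/t$, $\mathcal M(\mathbb I)=\Xi$, and $\tr[\mathcal M(\Sigma)\Sigma]=r$. If $M_j=\mathcal M(\Sigma_j)$ and $\Delta=\Sigma_1-\Sigma_0$, then
\begin{equation}\label{eq:res}
M_1-M_0=-M_1\Delta M_0=-M_0\Delta M_0+M_0\Delta M_1\Delta M_0 .
\end{equation}
We write
\[
M=\mathcal M(\Omega),\qquad\bar M=\mathcal M(\bar\Omega),\qquad\hat\Omega=\Pi\hat{\mathbb V}^{(1)}\Pi,\qquad\hat M=\mathcal M(\hat\Omega).
\]
For regular designs, $C^{-1}\Xi\le M\le C\Xi$. Finally, let $v$ be the nonrandom vector with $\Xi v=v$ and $R\Pi^{-1}v=\sqrt n(R\mu-c)$, and let $u=v+H$. Then $\lambda_n=v'\bar Mv$.

\section{Proof of Main Theorems}

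\subsection{Proof of Theorem \ref{thm:main}}

It suffices to consider an arbitrary sequence $(\Psi,c)$. By Lemma \ref{lem:design}, we may restrict attention to regular designs, and $|H|=O_P(1)$.

\medskip\noindent{\it Step 1: Removing the estimated weights.}
Fix a split. Let $\bar\varepsilon_a^{(j)}(s)$ be the mean error in half $j$ of cell $(a,s)$, and define
\begin{equation}\label{eq:X2}
X_a^{(2)}=\sum_sn_a(s)w_a(s)\bar\varepsilon_a^{(2)}(s),\qquad
\hat\Lambda^{(2)}=\diag\Big(\sum_s\frac{n_a(s)^2w_a(s)^2}{n_a^{(2)}(s)}\hat\sigma_a^{(2)}(s)^2:a\in\mathcal A_0\Big).
\end{equation}
Any $q\ge2$ errors with mean $\bar\varepsilon$ and unbiased sample variance $\hat\sigma^2$ satisfy
\begin{equation}\label{eq:ustat}
\bar\varepsilon^2-\frac{\hat\sigma^2}q=\frac1{q(q-1)}\sum_{i\ne l}\varepsilon_i\varepsilon_l .
\end{equation}
Hence, for symmetric $N$,
\[
G_{\mathcal I}(N):=X^{(2)\prime}NX^{(2)}-\tr(N\hat\Lambda^{(2)})=\sum_{i\ne l}N_{A_iA_l}\,b_{il}\,\varepsilon_i\varepsilon_l,
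\]
where the sum is over units in second halves. If $k_i$ and $q_i$ are the sizes of the cell of $i$ and of its second half, then
\[
b_{il}=\frac{k_ik_l}{q_iq_l}w_iw_l\quad\text{for different cells},\qquad b_{il}=\frac{k_i^2}{q_i(q_i-1)}w_i^2\quad\text{within a cell}.
\]
In both cases $b_{il}\le8w_iw_l$. By orthogonality and \eqref{eq:reg}, for fixed $N$,
\begin{equation}\label{eq:L2}
E_*[(u'NX^{(2)})^2]\le C|Nu|^2,\qquad E_*[G_{\mathcal I}(N)^2]\le C\|N\|_F^2 .
\end{equation}

Consider the linear functional
\[
\mathcal L_{\mathcal I}(N)=u'Nu+2u'NX^{(2)}+G_{\mathcal I}(N)-\tr(N\Gamma_n).
\]
Since $\sqrt n(R\hat\mu^{(2)}-c)=R\Pi^{-1}(u+X^{(2)})$, Lemma \ref{lem:var} gives
\[
T_n(\mathcal I)=r+\mathcal L_{\mathcal I}(\hat M)-\tr(\hat MF^{(2)}).
\]
The same lemma gives $\|\hat M\|_F\le Cm^{1/5}\sqrt r$, and so $E_*|\tr(\hat MF^{(2)})|\le Cm^{-3/10}\sqrt r$.

Write $\hat M-M=N_1-N_2$ as in Lemma \ref{lem:weights}. The matrices $N_j$ do not depend on the outcomes in the second halves, so \eqref{eq:L2} applies conditionally on the first halves. Since $N_j\ge0$,
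\[
|N_ju|\le(\|N_j\|_F\,u'N_ju)^{1/2}\le\|N_j\|_F+u'N_ju .
\]
It follows that
\[
E_*|\mathcal L_{\mathcal I}(N_j)|\le CE_*\big[u'N_ju+\|N_j\|_F+\tr(N_j\Gamma_n)\big]\le C\delta_n(|u|^2+\sqrt r).
\]
Therefore, uniformly over splits and regular designs,
\begin{equation}\label{eq:step1}
E_*|T_n(\mathcal I)-r-\mathcal L_{\mathcal I}(M)|\le C(\delta_n+m^{-3/10})(|u|^2+\sqrt r).
\end{equation}

\medskip\noindent{\it Step 2: Averaging over splits.}
Under a uniformly drawn split, cells are divided independently. Unit $i$ falls in the second half with probability $q_i/k_i$, and two given units of its cell both do so with probability $q_i(q_i-1)/\{k_i(k_i-1)\}$. The average of $X^{(2)}$ over all splits is thus $X$. The average of $G_{\mathcal I}(M)$ is $G_0+G_1$, where
\[
G_0=\sum_{i\ne l}M_{A_iA_l}w_iw_l\varepsilon_i\varepsilon_l,\qquad
G_1=\sum_{i\ne l\text{ in one cell}}M_{A_iA_i}\frac{w_i^2}{k_i-1}\varepsilon_i\varepsilon_l .
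\]
By \eqref{eq:reg}, $E_*[G_0^2]\le Cr$ and $E_*[G_1^2]\le C\sum_iM_{A_iA_i}^2w_i^4\le Cr/m$. If $L_n$ random splits are used, then by \eqref{eq:L2} the two averages of $\mathcal L_{\mathcal I}(M)$ differ by a variable with conditional second moment at most $C(|u|^2+r)/L_n$. The bound \eqref{eq:step1} is preserved by averaging. For both versions of the statistic, we conclude that
\begin{equation}\label{eq:expansion}
T_n^{\rm cf}=r-\tr(M\Gamma_n)+u'Mu+2u'MX+G_0+o_P(\sqrt r+|v|^2).
\end{equation}
By Lemma \ref{lem:design}, $C^{-1}|v|^2\le\lambda_n\le C|v|^2$. That lemma and \eqref{eq:res} also give
\begin{equation}\label{eq:ncp}
|v'Mv-\lambda_n|\le C|v|\,|(\Omega-\bar\Omega)\bar Mv|=|v|^2o_P(1).
\end{equation}

\medskip\noindent{\it Step 3: Passing to normal errors.}
Suppose $|v|^2=O(\sqrt r)$. Since $|H|=O_P(1)$, we may further restrict the designs so that $|H|$ is bounded by an arbitrarily large constant. Given the design, $(2u'MX+G_0)/\sqrt r$ is a polynomial of the form in Lemma \ref{lem:invariance}, with
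\[
\iota_i\le Cw_i^2\big\{(Mu)_{A_i}^2+(M^2)_{A_iA_i}\big\}/r .
\]
Hence $\sum_i\iota_i=O(1)$ and $\max_i\iota_i=O(1/m)$, uniformly over these designs. In computing weak limits of $(T_n^{\rm cf}-r)/\sqrt r$ from \eqref{eq:expansion}, we may therefore replace the errors by conditionally independent $N(0,\sigma_i^2)$ variables.

For such errors, $X=\Lambda^{1/2}Z$ with $Z$ standard normal and independent of the design. Moreover, $X'MX-G_0=\sum_iM_{A_iA_i}w_i^2\varepsilon_i^2$ has conditional mean $\tr(M\Lambda)$ and conditional variance at most $Cr/m$. Since $\tr(M\Lambda)+\tr(M\Gamma_n)=r$, the variable $(T_n^{\rm cf}-r)/\sqrt r$ has the same weak limits as $(T_n^\circ-r)/\sqrt r$, where
\[
T_n^\circ=(v+H+\Lambda^{1/2}Z)'M(v+H+\Lambda^{1/2}Z).
\]

\medskip\noindent{\it Step 4: Conclusion.}
Every subsequence has a further subsequence of one of three types.

\emph{(i) $r$ is constant and $\lambda_n\to\lambda<\infty$.} Passing to a further subsequence, we may assume that $U'v\to v_0$, $U'\bar\Lambda U\to\Sigma_1>0$ and $U'\Gamma U\to\Sigma_2$. Then $\lambda=v_0'(\Sigma_1+\Sigma_2)^{-1}v_0$. By Lemma \ref{lem:design}, $U'\Lambda U\stackrel P\to\Sigma_1$ and $U'\Omega U\stackrel P\to\Sigma_1+\Sigma_2$. The variables $|g_i|^2$ are uniformly integrable, so Lindeberg's theorem gives $U'H\stackrel d\to N(0,\Sigma_2)$. Given the design, which determines $H$, the vector $U'\Lambda^{1/2}Z$ is $N(0,U'\Lambda U)$. Conditioning in the characteristic function shows that $U'(H+\Lambda^{1/2}Z)\stackrel d\to N(0,\Sigma_1+\Sigma_2)$. Hence $T_n^\circ\stackrel d\to\chi_r^2(\lambda)$.

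\emph{(ii) $r\to\infty$ and $\lambda_n/\sqrt r\to\ell<\infty$.} In this case,
\[
T_n^\circ=Z'\Lambda^{1/2}M\Lambda^{1/2}Z+v'Mv+O_P(1+|v|).
\]
The matrix $\Lambda^{1/2}M\Lambda^{1/2}$ is bounded above by $\Lambda^{1/2}\mathcal M(\Lambda)\Lambda^{1/2}$, which is a projection of rank $r$. The trace of their difference is $\tr(M\Gamma_n)\le C$. The first term is therefore a $\chi_r^2$ variable minus $O_P(1)$. By \eqref{eq:ncp}, $(T_n^\circ-r)/\sqrt r\stackrel d\to N(\ell,2)$. This is also the limit of $(\chi_r^2(\lambda_n)-r)/\sqrt r$.

\emph{(iii) $\lambda_n/\sqrt r\to\infty$.} By \eqref{eq:expansion} and \eqref{eq:ncp},
\[
T_n^{\rm cf}-r=\lambda_n(1+o_P(1))+O_P(\sqrt r+|v|)=\lambda_n(1+o_P(1)).
\]
The same holds for $\chi_r^2(\lambda_n)-r$. Since $\chi^2_{r,1-\alpha}=r+O(\sqrt r)$, both probabilities in \eqref{eq:main} tend to one.

The limits in (i) and (ii) have continuous distribution functions, so P\'olya's theorem proves part (b). Together with (iii), this proves part (a).

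For part (c), take a subsequence on which $\Sigma_1$ and $\Sigma_2$ exist as in (i). Given the design, $U'X$ is a sum of independent terms with covariance matrix $U'\Lambda U$. It satisfies Lindeberg's condition by Assumption \ref{ass:Q}, because $\max_iw_i\to0$ and $\sum_iw_i^2\Xi_{A_iA_i}\le Cr$. The argument in (i) gives $(U'\bar\Omega U)^{-1/2}U'(H+X)\stackrel d\to N(0,\mathbb I_r)$. The vector in part (c) is a nonrandom orthogonal transformation of this one. \qed

\medskip
To verify Remark \ref{rem:extra}, note first that Assumption \ref{ass:A}.(c) is not used in \eqref{eq:expansion}, Step 3 or case (ii) when $v=0$. Next, for fixed $Q$, $K$ and $J$, the weak law of large numbers gives $X'MX-G_0=\tr(M\Lambda)+o_P(1)$. Under the null hypothesis, \eqref{eq:expansion} then reads $T_n^{\rm cf}=(H+X)'\bar M(H+X)+o_P(1)$. By Theorem 3.3 in \cite{bcs19}, $T_n^{\rm sat}$ has the same expansion.

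\subsection{Proof of Theorem \ref{thm:sat}}

The assumptions follow from Example \ref{ex:sbr} with $B=1$. Let $\nu=n/(2KJ)\ge24$. Then $m=J\nu$, and $\sqrt r/\nu$ is a constant multiple of $K^{3/2}J/n$. By Chernoff's inequality, with probability tending to one, all $n(s)$ lie between $n/(2J)$ and $3n/(2J)$. We condition on such a design. Below, $\asymp$ denotes equality up to absolute constant factors, and $k(s)\asymp\nu$. Define
\[
\tau=2n\sum_s\frac{\hat p(s)^2}{k(s)},\qquad\omega_s=\frac{2n\hat p(s)^2}{\tau k(s)} .
\]
Then $\sum_s\omega_s=1$ and $\omega_s/\hat p(s)=1+O(1/\nu)$, uniformly in $s$.

The vectors $z_s=\sqrt{k(s)/2}\,R\bar Y(s)$ are independent $N(0,\mathbb I_r)$, and $x=\sqrt{n/\tau}\,R\hat\mu=\sum_s\sqrt{\omega_s}z_s$ is $N(0,\mathbb I_r)$. We have $T_n^{\rm sat}=x'(V+\hat\Gamma)^{-1}x$. Here $\hat\Gamma$ is the covariance matrix of the vectors $\sqrt{\omega_s}z_s/(\sqrt n\hat p(s))$ under the weights $\hat p(s)$. The matrix $V$ is diagonal and independent of the $z_s$. Its diagonal entries are i.i.d.\ with
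\[
V_j\sim\sum_s\omega_s\frac{\chi^2_{2k(s)-2}}{2k(s)},
\]
where the summands are independent.

Thus $V_j$ is a combination of $\asymp m$ independent $\chi_1^2$ variables with coefficients $\asymp1/m$. It follows that $E[V_j^{-8}]=O(1)$ and $E[(V_j-EV_j)^4]=O(m^{-2})$. Also, $1-EV_j=\sum_s\omega_s/k(s)\asymp1/\nu$. Since $m\ge\nu$,
\[
b:=E[V_j^{-1}]-1=\frac{1-EV_j}{EV_j}+E\left[\frac{(V_j-EV_j)^2}{V_j(EV_j)^2}\right]\asymp\frac1\nu .
\]
Furthermore, $\var[x_j^2/V_j]=2(1+b)^2+o(1)$. By Lyapunov's theorem,
\[
x'V^{-1}x=r(1+b)+\sqrt{2r}(1+b)\zeta_n,\qquad\zeta_n\stackrel d\to N(0,1).
\]

Let $y=V^{-1}x$. Then $0\le x'V^{-1}x-T_n^{\rm sat}\le y'\hat\Gamma y$. Write $z_s=\sqrt{\omega_s}x+z_s^\perp$. The vector $z_s^\perp$ is centered, independent of $(x,V)$, and has covariance matrix at most $\mathbb I_r$. Since $x'y$ and $|y|^2$ are $O_P(r)$,
\[
y'\hat\Gamma y\le\frac{2(x'y)^2}n\sum_s\hat p(s)\Big(\frac{\omega_s}{\hat p(s)}-1\Big)^2+\frac2n\sum_s\frac{\omega_s}{\hat p(s)}(y'z_s^\perp)^2=O_P\Big(\frac{r^2}{n\nu^2}+\frac{Jr}n\Big)=o_P(r/\nu)+O_P(1).
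\]
Consequently,
\[
\frac{T_n^{\rm sat}-r}{\sqrt{2r}}=\sqrt{r/2}\;b\,(1+o_P(1))+(1+b)\zeta_n+o_P(1).
\]
The critical value on this scale converges to the normal quantile $z_{1-\alpha}$. The rejection probability therefore tends to $\alpha$ if $\sqrt r/\nu\to0$ and to one if $\sqrt r/\nu\to\infty$. Along a subsequence on which $\sqrt r/\nu$ has a finite positive limit, $b\to0$ and $\sqrt r\,b$ is bounded away from zero, so the lower limit of the rejection probability exceeds $\alpha$. This proves (a) and (b).

If $J=1$ and the variances are unbiased, the statistic is a sum of $r$ independent squared $t$ variables with $2k-2$ degrees of freedom, where $k=\lfloor\nu\rfloor\to\infty$. The last display then holds with $b=1/(k-2)$, and the same conclusions follow. \qed

\subsection{Proof of Theorem \ref{thm:impossible}}

The assumptions are immediate, since $h=0$ and the arm sizes are nonrandom. We compare two mixtures over $\mathbf Q_n$. In both, the control outcome is $N(0,1)$, and treatments $2j-1$ and $2j$ have a common variance $\varrho_j^2$, drawn independently and uniformly from $\{1,2\}$. In the first mixture, all means are zero. In the second,
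\[
\mu_{2j}=-\mu_{2j-1}=\xi_jt\varrho_j/\sqrt{2k},\qquad t=r^{-1/4},
\]
where the $\xi_j$ are independent uniform signs. Every distribution in the second mixture has $\lambda_n=rt^2=\sqrt r$. For these distributions, $P\{\chi_r^2(\lambda_n)>\chi^2_{r,1-\alpha}\}\to\Phi(2^{-1/2}-z_{1-\alpha})$, where $\Phi$ is the standard normal distribution function.

Let $E_0$ refer to the first mixture, let $\mathcal D_j$ be the $2k$ outcomes in pair $j$, and put $Z_j=\sqrt{k/2}\,(\bar Y_{2j}-\bar Y_{2j-1})/\varrho_j$. The likelihood ratio of the two mixtures is $\prod_j\ell_j$, where the $\ell_j$ are i.i.d.\ with mean one and
\[
\ell_j=E_0[e^{-t^2/2}\cosh(tZ_j)\,|\,\mathcal D_j]=1+\frac{\gamma_j}{2\sqrt r}+O_{L^2}(1/r),\qquad\gamma_j=E_0[Z_j^2-1\,|\,\mathcal D_j].
\]
The distribution of $\gamma_j$ does not depend on $n$. Let $\kappa^2=E_0[\gamma_j^2]/4$. Under the first mixture, $\sum_j(\ell_j-1)\stackrel d\to N(0,\kappa^2)$, $\sum_j(\ell_j-1)^2\stackrel P\to\kappa^2$ and $\max_j|\ell_j-1|\stackrel P\to0$. Hence $\sum_j\log\ell_j\stackrel d\to N(-\kappa^2/2,\kappa^2)$.

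Given $\mathcal D_j$, both values of $\varrho_j$ have positive probability, so $Z_j^2$ is not a function of $\mathcal D_j$. Jensen's inequality is therefore strict, and $\kappa^2<E_0[(Z_j^2-1)^2]/4=1/2$.

Suppose the supremum in the theorem tends to zero along a subsequence. Along it, the rejection probability tends to $\alpha$ under the first mixture and to $\Phi(2^{-1/2}-z_{1-\alpha})$ under the second. By the Neyman--Pearson lemma and Le Cam's third lemma, the latter limit is at most $\Phi(\kappa-z_{1-\alpha})$. This is a contradiction. \qed

\section{Auxiliary Results}

\begin{lemma}\label{lem:design}
Let Assumptions \ref{ass:Q}, \ref{ass:A}.(b) and \ref{ass:m} hold. Then the variables $|g_i|^2$ are uniformly integrable, $|H|=O_P(1)$, $\|\Gamma_n-\Gamma\|_F\stackrel P\to0$, and the design is regular with probability tending to one. If Assumption \ref{ass:A}.(c) also holds, then $C^{-1}\mathbb I\le\bar\Lambda\le\bar\Omega\le C\mathbb I$ for large $n$, and
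\[
|(\Lambda-\bar\Lambda)y_n|+|(\Omega-\bar\Omega)y_n|\stackrel P\to0
\]
for all nonrandom unit vectors $y_n$.
\end{lemma}

\begin{proof}
The variable $|g_i|^2=\sum_a\pi_ah_a(S_i)^2$ is a convex combination of members of a uniformly integrable family. This gives the first claim and $E|H|^2=\tr\Gamma\le C$. Truncating at $|g_i|\le t$ gives
\[
E\Big\|\frac1n\sum_ig_ig_i'-\Gamma\Big\|_F\le\frac{t^2}{\sqrt n}+2E[|g_i|^2I\{|g_i|>t\}].
\]
The same bound holds for $E|n^{-1}\sum_i|g_i|^2-\tr\Gamma|$. Hence $\|\Gamma_n-\Gamma\|_F$ and $\tr\Gamma_n-\tr\Gamma$ tend to zero in probability. By Hoeffding's inequality, the probability that $\sum_s\hat p(s)\sigma_a^2(s)<1/(2B)$ for some $a$ is at most $(K+1)e^{-n/C}\to0$. Thus the design is regular with probability tending to one.

Assumption \ref{ass:A}.(c) and \eqref{eq:reg} imply the bounds on $\bar\Lambda$ and $\bar\Omega$. They also imply that $\max_aE[(\Lambda_a-\bar\Lambda_a)^2I\{\text{regular}\}]\to0$. This maximum bounds $E[|(\Lambda-\bar\Lambda)y_n|^2I\{\text{regular}\}]$, which gives the last claim.
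\end{proof}

The next two lemmas hold under Assumptions \ref{ass:Q}, \ref{ass:A}.(a) and \ref{ass:m}, for every regular design and every split. Put $\rho=m^{-1/5}$.

\begin{lemma}\label{lem:var}
With $\hat\Lambda^{(2)}$ as in \eqref{eq:X2},
\[
\hat\Omega=\hat\Lambda+\Gamma_n+F^{(1)},\qquad\Pi\hat{\mathbb V}^{(2)}\Pi=\hat\Lambda^{(2)}+\Gamma_n+F^{(2)},
\]
where $\hat\Lambda$ is diagonal, $\hat\Lambda$ and $F^{(1)}$ involve only outcomes in first halves, and the following hold.
\begin{enumerate}
\item[(a)] $E_*\|F^{(j)}\|_F\le Cm^{-1/2}$ for $j=1,2$.
\item[(b)] $\hat\Omega\ge C^{-1}\rho\,\mathbb I$, $\hat\Lambda\ge C^{-1}\rho\,\mathbb I$ and $E_*[\hat\Lambda]\le\Lambda+C\rho\,\mathbb I$.
\item[(c)] For each $\eta>0$ there is $c_\eta>0$, not depending on $n$, the design or the split, such that $P_*\{\hat\Lambda_a<(1-\eta)\Lambda_a\}\le e^{-c_\eta m}$ for all $a$.
\end{enumerate}
\end{lemma}

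\begin{proof}
Fix $j$. Let $e(s)=\Pi\bar\varepsilon^{(j)}(s)$, $\bar e=\sum_s\hat p(s)e(s)$ and $f(s)=\Pi h(s)-H/\sqrt n$. Then $\sum_s\hat p(s)f(s)=0$ and $\sum_s\hat p(s)f(s)f(s)'=\Gamma_n$. Let
\[
\Theta^{(j)}(s)=\diag\big(\pi_a\hat\sigma_a^{(j)}(s)^2/n_a^{(j)}(s):a\in\mathcal A_0\big),\qquad\Theta^{(j)}=\sum_s\hat p(s)\Theta^{(j)}(s).
\]
Expanding $\hat{\mathbb V}_H^{(j)}$ gives $\Pi\hat{\mathbb V}_H^{(j)}\Pi=\Gamma_n+\Theta^{(j)}+F^{(j)}$, where
\begin{equation}\label{eq:F}
F^{(j)}=\sum_s\hat p(s)\{f(s)e(s)'+e(s)f(s)'\}+\sum_s\hat p(s)\{e(s)e(s)'-\Theta^{(j)}(s)\}-\bar e\bar e' .
\end{equation}
The two decompositions now follow from \eqref{eq:V1} and \eqref{eq:V2}, with
\[
\hat\Lambda_a=\max\{\hat\Lambda_a^0,\ \Theta_{aa}^{(1)}+\rho_a\},\qquad
\hat\Lambda_a^0=\sum_sn_a(s)w_a(s)^2\hat\sigma_a^{(1)}(s)^2,\qquad\rho_a=\frac{\varsigma n\pi_a}{n_a\hat m^{1/5}} .
\]

(a) Since $n_a^{(j)}(s)\ge\max\{2,n_a(s)/3\}$, the variables $e_a(s)$ are independent and centered with variances at most $C/n(s)$. The first sum in \eqref{eq:F} thus has mean squared Frobenius norm at most
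\[
C\sum_s\hat p(s)^2|f(s)|^2\frac{K+1}{n(s)}=C\frac{K+1}n\tr\Gamma_n\le\frac Cm .
\]
Every entry of $e(s)e(s)'-\Theta^{(j)}(s)$ is centered and has second moment at most $C/n(s)^2$. Off the diagonal this follows from independence, and on the diagonal from \eqref{eq:ustat}. These matrices are independent across strata, and at most $n/(K+1)$ strata are nonempty. The second sum thus has mean squared Frobenius norm at most
\[
C\sum_s\frac{(K+1)^2}{n^2}\le C\frac{K+1}n\le\frac Cm .
\]
Finally, $E_*|\bar e|^2\le C(K+1)/n\le C/m$.

(b) For regular designs, $C^{-1}\rho\le\rho_a\le C\rho$. The lower bounds follow because $\hat{\mathbb V}_H^{(1)}\ge0$ and $\Theta^{(1)}\ge0$. Since $\Theta_{aa}^{(1)}\le\hat\Lambda_a^0$, we have $\hat\Lambda_a\le\hat\Lambda_a^0+\rho_a$. It remains to note that $E_*[\hat\Lambda_a^0]=\Lambda_a$.

(c) A sample variance is the average of $(\varepsilon_i-\varepsilon_l)^2/2$ over pairs of units. Replace each such term in $\hat\Lambda_a^0$ by its minimum with $t$, and call the result $\hat\Lambda_a^t$. Then $\hat\Lambda_a^t\le\hat\Lambda_a$. By uniform integrability and \eqref{eq:reg}, there is $t=t(\eta)$ such that $E_*[\hat\Lambda_a^t]\ge(1-\eta/2)\Lambda_a$. Changing $\varepsilon_i$ changes $\hat\Lambda_a^t$ by at most $6tw_i^2$, and $\sum_{i:A_i=a}w_i^4\le C/m$. By the inequality of \cite{mcdiarmid89}, a function of independent variables with differences bounded by $c_i$ falls below its mean by $x$ with probability at most $\exp(-2x^2/\sum_ic_i^2)$. Taking $x=\eta\Lambda_a/2$ proves the claim.
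\end{proof}

\begin{lemma}\label{lem:weights}
There is a sequence $\delta_n\to0$, not depending on $\Psi$, the design or the split, with the following property. One can write $\hat M-M=N_1-N_2$, where $N_1,N_2\ge0$ involve only outcomes in first halves and
\[
E_*[N_j]\le\delta_n\Xi,\qquad E_*\|N_j\|_F\le\delta_n\sqrt r,\qquad j=1,2 .
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/2)$. The constants $C$ below do not depend on $\eta$. Define
\[
\mathbb B=\diag\big(I\{\hat\Lambda_a<(1-\eta)\Lambda_a\}:a\in\mathcal A_0\big),\qquad
\Lambda^\flat=\diag\big(\min\{\hat\Lambda_a/(1-\eta),\Lambda_a\}:a\in\mathcal A_0\big).
\]
Then $\Lambda^\flat\ge C^{-1}\rho\,\mathbb I$ and $0\le\Lambda-\Lambda^\flat\le C\mathbb B$. The matrix $M^\flat=\mathcal M(\Lambda^\flat+\Gamma_n)$ thus satisfies $M^\flat\le C\rho^{-1}\Xi$. By \eqref{eq:res},
\[
M^\flat=M+M(\Lambda-\Lambda^\flat)M+M(\Lambda-\Lambda^\flat)M^\flat(\Lambda-\Lambda^\flat)M\le M+C\rho^{-1}M\mathbb BM .
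\]
Let $\mathcal G$ be the event that $\|F^{(1)}\|_F\le\eta\min_a\hat\Lambda_a$. On $\mathcal G$,
\[
\hat\Omega\ge(1-\eta)\hat\Lambda+\Gamma_n\ge(1-\eta)^2(\Lambda^\flat+\Gamma_n),
\]
so that $\hat M\le(1-\eta)^{-2}M^\flat$. Off $\mathcal G$, we still have $\hat M\le C\rho^{-1}\Xi$. Therefore,
\[
\hat M-M\le N_1:=C\eta\,\Xi+C\rho^{-1}M\mathbb BM+C\rho^{-1}I\{\mathcal G^c\}\,\Xi .
\]

By Markov's inequality and Lemma \ref{lem:var},
\[
\rho^{-1}P_*(\mathcal G^c)\le C\eta^{-1}m^{-1/10},\qquad E_*[M\mathbb BM]\le Ce^{-c_\eta m}\,\Xi .
\]
Since $\|M\mathbb BM\|_F^2\le C\tr(M\mathbb BM)$, we also have $E_*\|M\mathbb BM\|_F\le Ce^{-c_\eta m/2}\sqrt r$. Hence
\[
E_*[N_1]\le(C\eta+o(1))\,\Xi,\qquad E_*\|N_1\|_F\le(C\eta+o(1))\sqrt r .
\]

Now set $N_2=N_1-(\hat M-M)\ge0$. By \eqref{eq:res}, $M-\hat M\le M(\hat\Omega-\Omega)M$. By Lemma \ref{lem:var}, $E_*[\hat\Omega-\Omega]\le C\rho\,\mathbb I$. It follows that $E_*[N_2]\le(C\eta+o(1))\,\Xi$. Finally, $0\le N_2\le N_1+M$, and so
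\[
\|N_2\|_F^2\le\tr[N_2(N_1+M)]\le\|N_2\|_F\|N_1\|_F+C\tr N_2 .
\]
This gives $\|N_2\|_F\le\|N_1\|_F+C\sqrt{\tr N_2}$, and hence $E_*\|N_2\|_F\le(C\sqrt\eta+o(1))\sqrt r$.

All the $o(1)$ terms are uniform in $\Psi$, the design and the split. Letting $\eta=\eta_n\to0$ slowly enough completes the proof.
\end{proof}

The next lemma is a case of the invariance principle for multilinear polynomials; see \cite{rotar79} and \cite{moo10}. We include the short proof.

\begin{lemma}\label{lem:invariance}
For each $n$, let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered with variances $\sigma_i^2$, and suppose their squares belong to a fixed uniformly integrable family. Let
\[
\mathcal P(x)=\sum_i\alpha_ix_i+\sum_{i\ne l}\beta_{il}x_ix_l,\qquad\iota_i=\alpha_i^2+\sum_{l\ne i}\beta_{il}^2,
\]
where $\beta_{il}=\beta_{li}$, $\sum_i\iota_i=O(1)$ and $\max_i\iota_i\to0$. Let $Z_1,\dots,Z_n$ be independent $N(0,1)$. Then, for every bounded $\psi$ with three bounded derivatives,
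\[
E[\psi(\mathcal P(\varepsilon_1,\dots,\varepsilon_n))]-E[\psi(\mathcal P(\sigma_1Z_1,\dots,\sigma_nZ_n))]\to0 .
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_i^t$ be the centered version of $\varepsilon_iI\{|\varepsilon_i|\le t\}$, with standard deviation $\sigma_i^t$. Both $\|\varepsilon_i-\varepsilon_i^t\|_{L^2}$ and $|\sigma_i-\sigma_i^t|$ are bounded by some $\delta(t)$ that tends to zero as $t\to\infty$. Terms of $\mathcal P$ with different index sets are orthogonal, and so are their changes under truncation. Replacing all $\varepsilon_i$ by $\varepsilon_i^t$, or all $\sigma_iZ_i$ by $\sigma_i^tZ_i$, therefore changes $\mathcal P$ by $O(\delta(t))$ in $L^2$.

For fixed $t$, replace $\varepsilon_i^t$ by $\sigma_i^tZ_i$ one index at a time. The polynomial is affine in $x_i$, with slope $\alpha_i+2\sum_{l\ne i}\beta_{il}x_l$. The other arguments are independent and centered with fourth moments bounded in terms of $t$, so this slope has third absolute moment at most $C_t\iota_i^{3/2}$. The first two moments of $\varepsilon_i^t$ and $\sigma_i^tZ_i$ agree. By Taylor's theorem, the total change in the expectation is at most $C_{t,\psi}\sum_i\iota_i^{3/2}\to0$. Now let $t\to\infty$.
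\end{proof}

\begin{lemma}\label{lem:examples}
In Examples \ref{ex:srs} and \ref{ex:sbr}, Assumptions \ref{ass:A}.(b) and \ref{ass:A}.(c) hold, with $3B$ in place of $B$. In Example \ref{ex:srs}, $d_a$ may be taken as in \eqref{eq:d}.
\end{lemma}

\begin{proof}
A binomial variable with mean $x$ lies outside $[x/2,3x/2]$ with probability at most $2e^{-x/12}$. In Example \ref{ex:srs}, we apply this to the at most $n$ counts $n_a(s)$, each of which has mean at least $24\log n$. Assumption \ref{ass:A}.(b) follows. In Example \ref{ex:sbr}, we apply it to the counts $n(s)$. Whenever $n(s)\ge np(s)/2$, we have $|n_a(s)-n(s)\pi_a(s)|\le n(s)\pi_a(s)/2$ and $n(s)\pi_a(s)\ge12$. Assumption \ref{ass:A}.(b) again follows.

Fix $a$ and write
\begin{equation}\label{eq:Ddec}
\Lambda_a=\sum_s\hat p(s)\sigma_a^2(s)\frac{\pi_a}{\pi_a(s)}+\sum_s\Delta_s,\qquad
\Delta_s=\pi_a\hat p(s)\sigma_a^2(s)\Big(\frac{n(s)}{n_a(s)}-\frac1{\pi_a(s)}\Big).
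\end{equation}
The first sum is an average of bounded i.i.d.\ variables and has variance at most $C/n$. If stratum $s$ satisfies the inequalities in Assumption \ref{ass:A}.(b), then
\[
|\Delta_s|\le C|n_a(s)-n(s)\pi_a(s)|/(n\pi_a).
\]
In Example \ref{ex:srs}, the sum of these bounds has expectation at most $C\sum_{s\in\mathcal S}\sqrt{np(s)\pi_a}/(n\pi_a)\le C/\sqrt{\log n}$. This proves Assumption \ref{ass:A}.(c) with \eqref{eq:d}.

In Example \ref{ex:sbr}, redefine $\Delta_s=0$ when $n(s)<np(s)/2$. With probability tending to one, this changes nothing. Now $|\Delta_s|\le C/m$ always, and $J\le m$. For $s\ne s'$, conditional independence shows that $\cov(\Delta_s,\Delta_{s'})$ is the covariance between a function of $n(s)$ and a function of $n(s')$, each bounded by $C/m$. For i.i.d.\ pairs, the correlation between a function of all first components and a function of all second components is at most the maximal correlation within one pair \citep{wits75}. For the binary pair $(I\{S_i=s\},I\{S_i=s'\})$, the maximal correlation is the absolute correlation. This is at most $2\sqrt{p(s)p(s')}$ when both probabilities are at most $1/2$. At most one stratum has larger probability, and its contribution is bounded by $C/m$. Hence
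\[
\var\Big[\sum_s\Delta_s\Big]\le\frac C{m^2}\Big\{J+\Big(\sum_{s\in\mathcal S}\sqrt{p(s)}\Big)^2\Big\}\le\frac{CJ}{m^2}\le\frac Cm .
\]
Let $\pi_ad_a$ be the expectation of the expression for $\Lambda_a$ in \eqref{eq:Ddec}, with the redefined $\Delta_s$. By Chebyshev's inequality, $\max_aP\{|\Lambda_a-\pi_ad_a|>\epsilon\}\to0$ for every $\epsilon>0$. By the first part of Lemma \ref{lem:design}, $\min_a\Lambda_a\ge C^{-1}$ with probability tending to one. Thus $\pi_ad_a$ is bounded away from zero for large $n$, and Assumption \ref{ass:A}.(c) follows.
\end{proof}

\end{document}
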